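# On-Line IPA Gradient Estimators in Open Networks of Stochastic Fluid Models, at Almost Every Parameter Value

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops Infinitesimal Perturbation Analysis (IPA) for loss and workload in single-class open networks of finite-buffer fluid nodes. Outflow and overflow are routed in fixed proportions, and feedback loops are allowed. One closed-form, nonparametric estimator covers buffer sizes, service rates and inflow rates. The rates need only be integrable in time and differentiable in the parameter, with an integrable bound on the derivative. Buffer sizes are affine in the parameter, and expected losses are finite. For almost every parameter value, the estimator equals the sample derivative with probability one and is unbiased. Events may be infinite in number, simultaneous or tangential, and the existence of the sample derivative is not assumed. The qualifier "almost every" cannot be improved, even for two nodes in tandem. At a prescribed parameter value, the same conclusions are proved under explicit nondegeneracy conditions.

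**Key words and phrases.** Stochastic Fluid Models (SFM), Infinitesimal Perturbation Analysis (IPA), finite-buffer networks, Skorokhod problem.

## 1 Introduction

A Stochastic Fluid Model (SFM) describes traffic by flow rates instead of individual packets. Its appeal for on-line control is that gradients of loss and workload can be read off one observed sample path. Wardi, Melamed, Cassandras and Panayiotou [18], extending [4], established this for a single node. They assumed piecewise continuously differentiable rates, no simultaneous events, and the existence of the sample derivatives. For the loss as a function of buffer size, they also assumed a finite expected number of jumps and sign changes of the net inflow. They proposed networks as the next step.

Later work treated tandem networks [15], a framework for general networks [19], continuous marked graphs [16], and general hybrid systems [5, 9]. The method there is to differentiate from one event to the next. In its general form it presumes that events are finite in number, are transversal, and do not coincide unless one causes the other; see Assumptions 2–4 of [9]. Simultaneous transversal events of piecewise smooth vector fields are analyzed in [3]. Sensitivities of Markovian fluid models with a known law are computed in [1].

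A second line of work differentiates reflection maps. The results of [13, 6] allow irregular inputs, but concern infinite buffers. Those of [11] cover polyhedral domains under a boundary jitter condition. That condition forbids two nodes to be empty or full together for a positive amount of time, which is a routine occurrence in a fluid network.

The present paper goes beyond these results in the following respects. Assumption 2.1 is in force throughout. It requires an open network, an integrable bound on the parameter derivative of the rates, affine buffer sizes, and finite expected losses.

1. The estimators of [18] are extended to a single formula for networks with loops and rerouted overflow.
2. For rates that are merely integrable in time, the formula gives the sample derivative, and is unbiased, at almost every parameter value (Propositions 4.1 and 4.2). Nothing is assumed about the events. This is the main result.
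3. The exceptional parameter values can include any prescribed null set (Proposition 4.3).
4. At a given parameter value, the formula holds under nondegeneracy conditions that still permit infinitely many events (Proposition 5.1). Any sample derivative that exists with probability one (w.p.1) is unbiased, with no moment condition on the number of sign changes (Proposition 5.2).

Several ingredients are borrowed. The contraction argument for networks goes back to [8], $L^1$ bounds for a fluid node to [17], and overflow traffic equations are studied in [7]. The relation between the jump of a state derivative and the derivative of an event time is standard [5], and ratios of rates at events appear in [15]. Almost-everywhere validity of a formal derivative has a counterpart in automatic differentiation [2]. The new step is to show that, for almost every parameter value, the jump relation holds wherever it is needed, with no regularity of the sample path.

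Section 2 defines the network, and Section 3 constructs the estimators. Section 4 treats almost every parameter value, and Section 5 a given one. Section 6 concludes. The variational bounds and the proofs of unbiasedness are in Appendix A.

## 2 Stochastic Fluid Networks

Consider $d$ initially empty nodes over a fixed horizon $[0,T]$, and a parameter $\theta$ in an open interval $\Theta$. Following [18], we associate two groups of quantities with node $j$.

1. *Defining processes:* the external inflow rate $\alpha_j(\theta;t)$, the service rate $\beta_j(\theta;t)$, and the buffer size $c_j(\theta)$.
2. *Derived processes:* the workload $x_j(\theta;t)$, the outflow rate $\delta_j(\theta;t)$, and the overflow rate $\gamma_j(\theta;t)$.

Node $i$ sends a fraction $P_{ij}$ of its outflow and a fraction $Q_{ij}$ of its overflow to node $j$, where $P$ and $Q$ are fixed substochastic matrices. Define the *net rate* and the *surplus* by
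$$n=\alpha+P^\top\delta+Q^\top\gamma-\beta,\qquad g=\gamma+\delta-\beta .$$
The workload $x_j$ is absolutely continuous with values in $[0,c_j]$, and for almost every (a.e.) $t$,
$$\frac{dx_j}{dt}=n_j-g_j,\qquad 
g_j=\begin{cases}\min(n_j,0),& x_j=0,\\ \max(n_j,0),& x_j=c_j,\\ 0,&\text{otherwise.}\end{cases}\tag{2.1}$$
Here $\gamma=g_+$ and $\delta=\beta-g_-$, where subscripts $\pm$ denote positive and negative parts. Hence
$$n=r+\Psi(g),\qquad r=\alpha+P^\top\beta-\beta,\qquad \Psi(g)=Q^\top g_+-P^\top g_- .\tag{2.2}$$

The sample performance functions are the loss volume and the cumulative workload of each node,
$$L_{V,j}(\theta)=\int_0^T\gamma_j(\theta;t)\,dt,\qquad L_{W,j}(\theta)=\int_0^T x_j(\theta;t)\,dt.\tag{2.3}$$
We write $L$ for any one of them, and $\ell=E[L]$. A prime denotes a derivative in $\theta$.

**Assumption 2.1.**

(a) The network is open, in the sense that $Pw\le\rho w$ and $Qw\le\rho w$ for some vector $w$ with positive entries and some $\rho<1$.

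(b) Each $c_j(\theta)$ is deterministic, positive and affine on $\Theta$. The process $r$ is jointly measurable in $(\theta,t,\omega)$, integrable in $t$, and differentiable in $\theta$. There is a finite measurable process $k$ with $|r'(\theta;t)|\le k(t)$ and $E\int_0^Tk\,dt<\infty$.

(c) $E[L_{V,j}(\theta)]<\infty$ for all $j$ and $\theta$.

Part (a) holds if $P+Q$ has spectral radius below one, with $w=\sum_m(P+Q)^m\mathbf 1$. In particular, it covers every topology in which overflow is discarded and served fluid eventually leaves.

Vectors carry the norm $|z|=\sum_jw_j|z_j|$, and $\|\cdot\|$ is the corresponding $L^1$ or total variation norm on $[0,T]$. When two paths are compared, a tilde marks the second, and $\Delta$ denotes the second minus the first. Part (a) gives $|\Delta\Psi(g)|\le\rho|\Delta g|$, so
$$|\Delta x(t)-\Delta x(s)|\le\int_s^t\big(|\Delta r|+2|\Delta g|\big).\tag{2.4}$$
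The next two lemmas are proved in Appendix A.

**Lemma 2.1.** Let $S$ be a set of nodes. Suppose that two paths satisfy Eq. (2.2) on $(s,t)$, satisfy Eq. (2.1) at the nodes of $S$, and have zero surplus at all other nodes. For each $j\in S$, suppose that one of the following holds:

(i) $a_j=\Delta c_j=0$;

(ii) $a_j=0$, and node $j$ is never full during $(s,t)$ on either path;

(iii) $a_j=\Delta c_j$, and node $j$ is never empty during $(s,t)$ on either path.

Then
$$\sum_{j\in S}w_j|\Delta x_j(t)-a_j|+(1-\rho)\int_s^t|\Delta g|\le\sum_{j\in S}w_j|\Delta x_j(s)-a_j|+\int_s^t|\Delta r|.\tag{2.5}$$

**Lemma 2.2.** Under Assumption 2.1(a,b), Eqs. (2.1)–(2.2) have a unique solution. For each compact interval $\Theta_0\subset\Theta$ there is a finite random variable $K$ such that
$$\|g(\tilde\theta)-g(\theta)\|+\max_t|x(\tilde\theta;t)-x(\theta;t)|\le K|\tilde\theta-\theta|,\qquad\theta,\tilde\theta\in\Theta_0.\tag{2.6}$$
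If part (c) also holds, then $E[K]<\infty$.

A node is *at a boundary* if it is empty or full, and *interior* otherwise. Let $B(t)$ be the set of nodes at a boundary at time $t$. For $j\in B(t)$, put $(b_j,b_j')=(0,0)$ if node $j$ is empty, and $(b_j,b_j')=(c_j,c_j')$ if it is full.

Let $I(t)$ consist of the nodes in $B(t)$ that are interior throughout some interval $(q,t)$, with $I(0)=\emptyset$. In the terminology of [18], these nodes end a partial period at $t$. We call $t$ an *event time* if $I(t)\neq\emptyset$. There are at most countably many event times.

## 3 IPA Derivatives of Loss Volume and Cumulative Workload

In this section, the sample path and $\theta$ are fixed, and Assumption 2.1(a,b) holds.

### 3.1 The Estimators

Fix $t$ and $S\subset B(t)$. Let $(n^S,g^S)$ solve $n=r(\theta;t)+\Psi(g)$, where $g_j$ is given by Eq. (2.1) at the state $x(t)$ for $j\in S$, and $g_j=0$ for $j\notin S$. The solution exists and is unique because $\Psi$ is a contraction. Put $v^S=n^S-g^S$.

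We use the superscript $-$ for $S=B(t)\setminus I(t)$, and $+$ for $S=B(t)$. These play the roles of the rates just before and just after $t$. They coincide unless $t$ is an event time.

For $j\in B(t)$, let $f_j(z)=\max(z,0)$ if node $j$ is empty, and $f_j(z)=\min(z,0)$ if it is full. Thus $v_j^S=f_j(n_j^S)$ for $j\in S$. Define the *retained fraction* $\kappa_j(t)\in[0,1]$ by
$$\kappa_j(t)=\begin{cases}1,& j\notin B(t),\\[2pt] \dfrac{f_j(n_j^+)-f_j(n_j^-)}{n_j^+-n_j^-},& j\in B(t),\ n_j^+\ne n_j^-,\\[8pt] 0,&\text{otherwise.}\end{cases}\tag{3.1}$$
Let $\tau_j(t)=\inf\{s\in(t,T]:j\in B(s)\}$, with $\inf\emptyset=\infty$. For an $\mathbb R^d$-valued measure $\mu$ on $[0,T]$, define a holding operator and a routing operator by
$$(\mathcal H\mu)_j(A)=\int\big[(1-\kappa_j(t))\mathbf 1_A(t)+\kappa_j(t)\mathbf 1_A(\tau_j(t))\big]\mu_j(dt),$$
$$(\mathcal R\mu)_j(dt)=\sum_i\big[P_{ij}\mathbf 1\{x_i(t)=0\}+Q_{ij}\mathbf 1\{x_i(t)=c_i\}\big]\mu_i(dt).$$
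Their norms are at most $1$ and $\rho$, respectively.

Let $\sigma_j$ have an atom $-c_j'$ whenever node $j$ completes a passage from empty to full, and an atom $+c_j'$ whenever it completes a passage from full to empty. There are finitely many passages, since $x_j$ is uniformly continuous. Note that $\sigma_j([0,t])=-b_j'$ when $j\in B(t)$. Set
$$\Gamma=\sum_{m=0}^\infty(\mathcal H\mathcal R)^m\big(\mathcal H(r'dt)+\sigma\big),\qquad N=r'dt+\mathcal R\Gamma.\tag{3.2}$$
The series converges geometrically, and its sum is the unique solution of $\Gamma=\mathcal H(r'dt+\mathcal R\Gamma)+\sigma$. The estimators are
$$D_{V,j}=\Gamma_j(\{t:x_j(t)=c_j\}),\qquad D_{W,j}=\int_{[0,T]}(T-t)\,(N_j-\Gamma_j)(dt).\tag{3.3}$$
We write $D$ for the estimator corresponding to $L$.

In words, a perturbation waits at a node until that node is empty or full. It then follows the outflow or the overflow, respectively. A node already at a boundary passes on what it receives, except for the fraction $\kappa_j$ that it retains at an event.

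Perturbations only move forward in time. Apart from $P,Q,r'$ and $c'$, the computation uses only the times at which buffers are empty or full and the rates at event times. The estimators are therefore nonparametric.

For $d=1$ and $P=Q=0$, only the term $m=0$ remains. Consider a nonempty period in which the buffer fills. It contributes to $D_V$ the amount $-c'$, plus the integral of $\alpha'-\beta'$ from its start to its last full instant. It contributes to $D_W$ the time from its first full instant to its end, multiplied by $c'$. Each partial period $(s,u)$ adds $\int_s^u\int_s^t(\alpha'-\beta')$ to $D_W$. These are the six formulas of [18] when every filling causes some loss.

### 3.2 Limits of Finite Differences

Let $h$ run through a sequence of nonzero numbers tending to $0$. The *nominal* path is the one at $\theta$, and tildes now refer to the *perturbed* path at $\theta+h$. By Eq. (2.6), along a subsequence we have weak convergence of measures on $[0,T]$,
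$$\frac{\Delta g}{h}\,dt\to\bar\Gamma,\qquad\Big(k+\frac{|\Delta g|}{|h|}\Big)dt\to\Lambda.$$
Call a sequence with these properties *convergent*. Define
$$\bar N=r'dt+\mathcal R\bar\Gamma,\qquad \xi(t)=(\bar N-\bar\Gamma)([0,t]),\qquad\xi(0-)=0.$$
For $j\in B(t)$, put $e_j(t-)=\xi_j(t-)-b_j'$ and $e_j(t+)=\xi_j(t)-b_j'$.

Since $\Delta x\to0$ uniformly, every $t$ has a neighborhood with the following property for all small $h$. On both paths, the nodes outside $B(t)$ are interior, and those in $B(t)$ avoid their opposite boundary. All local arguments below take place in such a neighborhood. In particular, $\bar\Gamma_j$ is carried by the closed set $\{t:j\in B(t)\}$.

Let $\psi_j$ be a continuous function of time that equals $0$ where $x_j\le c_j/3$ and $1$ where $x_j\ge2c_j/3$. For small $h$, both paths satisfy $(g_j)_+=\psi_jg_j$ and $-(g_j)_-=(1-\psi_j)g_j$. Also $\Delta r/h\to r'$ in $L^1$, by dominated convergence. Hence $(\Delta n/h)\,dt\to\bar N$ weakly.

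It follows that $\Delta L/h$ converges to the expression in Eq. (3.3), with $\bar\Gamma,\bar N$ in place of $\Gamma,N$. **To prove that $L'$ exists and equals $D$, it thus suffices to show that $\bar\Gamma=\Gamma$ for every convergent sequence.**

Weak convergence also gives $\Delta x(t)/h\to\xi(t)$ if $\Lambda(\{t\})=0$ or $t=T$. By Eq. (2.4),
$$\sup_{s\in[u,\bar u]}\frac{|\Delta x(s)-\Delta x(u)|}{|h|}\le2\Lambda([u,\bar u])+o(1).\tag{3.4}$$

Next apply Eq. (2.5), with $S=B(t)$ and $a_j=hb_j'$, on a small interval around $t$ whose ends are not atoms of $\Lambda$. If $t$ is $0$ or $T$, use $t$ itself as one end. Dividing by $|h|$, taking the limit, and shrinking the interval, we get
$$\sum_{j\in B(t)}w_j|e_j(t+)|+(1-\rho)\Lambda(\{t\})\le\sum_{j\in B(t)}w_j|e_j(t-)|.\tag{3.5}$$

**Lemma 3.1.** Suppose that for every $t$,
$$e_j(t+)=\kappa_j(t)\bar N_j(\{t\}),\qquad j\in B(t).\tag{3.6}$$
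Then $\bar\Gamma=\Gamma$.

**Proof.** Let $j\in B(t)$. If $\tau_j(t)=t$, node $j$ is at the same boundary at a sequence of times $s\downarrow t$. The atoms $\bar N_j(\{s\})$ tend to zero and $\xi$ is right-continuous. Therefore Eq. (3.6) at these times gives $e_j(t+)=0$, and so $\kappa_j(t)\bar N_j(\{t\})=0$.

Since $\tau_j(s)\le t$ for $s<t$, we obtain, whether or not $\tau_j(t)=t$,
$$(\mathcal H\bar N)_j([0,t])=\bar N_j([0,t])-\kappa_j(t)\bar N_j(\{t\})=\bar\Gamma_j([0,t])+b_j'=(\bar\Gamma_j-\sigma_j)([0,t]).$$
The measures at the two ends are carried by the closed set $\{t:j\in B(t)\}$, so they are equal. Thus $\bar\Gamma$ solves the equation that determines $\Gamma$. □

**Lemma 3.2.** Suppose that $x(\cdot\,;u)$ is differentiable at $\theta$ for a.e. $u$. Then $e_j(t-)=0$ for every $t$ and every $j\in B(t)\setminus I(t)$.

**Proof.** The case $t=0$ is immediate. For $t>0$, pass to a subsequence such that $-h$ is also convergent, with $\Lambda^*$ in place of $\Lambda$. Let $u<t$ be a time of differentiability, close to $t$, that is not an atom of $\Lambda$.

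Since $j\notin I(t)$, there is $s\in(u,t)$ with $x_j(s)=b_j$. Of the two quotients $(\Delta x_j(s)-hb_j')/h$ formed with $h$ and with $-h$, one is nonnegative and the other nonpositive. At time $u$, both quotients tend to $\xi_j(u)-b_j'$. By Eq. (3.4),
$$w_j|\xi_j(u)-b_j'|\le2(\Lambda+\Lambda^*)([u,t)).$$
Let $u\uparrow t$. □

### 3.3 Propagation of a Perturbation Across an Event

Fix $t\in(0,T)$, and write $B=B(t)$ and $I=I(t)$. Let $q<t$ be such that the nodes of $I$ are interior during $(q,t)$ on the nominal path.

**Lemma 3.3.** Suppose that $e_j(t-)=0$ for $j\in B\setminus I$. Let $s_h\le t$ tend to $t$, and let the nodes of $I$ be interior during $(q,s_h)$ on the perturbed path. Then $\Delta x(s_h)=h\,\xi(t-)+o(h)$.

**Proof.** Let $u<t$ be close to $t$ and not an atom of $\Lambda$. Eq. (2.5), with $S=B\setminus I$ and $a_j=hb_j'$, gives
$$(1-\rho)\limsup_h\frac1{|h|}\int_u^{s_h}|\Delta g|\le\sum_{j\in B\setminus I}w_j|\xi_j(u)-b_j'|+\int_u^tk.$$
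The right-hand side tends to $0$ as $u\uparrow t$. The claim follows from Eq. (2.4). □

We also need a short-time estimate. Let $S\subset B$, and let the nodes outside $S$ be interior during a short interval $(s,u)$. Apply case (i) of Lemma 2.1, comparing with the path that starts with the nodes of $S$ at their boundaries and has the constant rates $r(\theta;t)$, $n^S$, $g^S$. For a constant $C$ depending only on $w$ and $\rho$,
$$\int_s^u\Big(|g-g^S|+\Big|\frac{dx}{dt}-v^S\Big|\Big)\le C\Big(\sum_{j\in S}|x_j(s)-b_j|+\int_s^u|r-r(\theta;t)|\Big).\tag{3.7}$$
The same bound holds for the perturbed path, with $\tilde b_j=b_j+hb_j'$ and the same constant rates. If $t$ is a Lebesgue point of $r(\theta;\cdot)$ and $s,u=t+O(h)$, then the last integral is $o(h)$ for both paths, because $|\Delta r|\le|h|k$.

**Lemma 3.4.** Let $t$ be a Lebesgue point of $r(\theta;\cdot)$, and let $e_j(t-)=0$ for $j\in B\setminus I$. Suppose there are times $t_h=t+O(h)$ such that, on the perturbed path,

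1. the nodes of $I$ are interior during $(q,t_h)$;
2. $\tilde x_j(t_h)=\tilde b_j+o(h)$ for all $j\in B$.

Then Eq. (3.6) holds at $t$.

**Proof.** Pass to a subsequence along which $(t_h-t)/h\to\lambda$.

*Step 1: before the event.* Let $s_h=\min(t,t_h)$. Associate the time $t$ with the nominal path and $t_h$ with the perturbed path. Call the path with the smaller time *early* and the other *late*, breaking ties arbitrarily.

At time $s_h$, the nodes of $B$ are within $o(h)$ of their boundaries on the early path. By Lemma 3.3, the same is true of the nodes of $B\setminus I$ on the late path. Apply Eq. (3.7), with $S=B\setminus I$, to the late path between the two times. Its displacement from the boundary at time $s_h$ is then
$$-v_j^-\,|t_h-t|+o(h),\qquad j\in B.\tag{3.8}$$
Whichever path is late, Lemma 3.3 now gives $e_j(t-)=-\lambda v_j^-$ for $j\in B$.

We claim that $\lambda f_j(n_j^-)=0$ for all $j\in B$. For $j\in B\setminus I$, this holds because $f_j(n_j^-)=v_j^-$ and $e_j(t-)=0$. For $j\in I$, we have $n_j^-=v_j^-$. If $\lambda\ne0$, Eq. (3.8) forces $v_j^-\le0$ at an empty node and $v_j^-\ge0$ at a full one, which proves the claim.

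*Step 2: after the event.* Let $u_h=t+M|h|$, where $M>|\lambda|$. Applying Eq. (3.7) with $S=B$ to both paths yields
$$\Delta x_j(u_h)=h\,(b_j'-\lambda v_j^+)+o(h),\qquad j\in B.$$
Eq. (3.7) also shows that the nominal path has right derivative $v^+$ at $t$. Hence, for some $\eta>0$, we have $|x_j(s)-b_j|\ge|v_j^+|(s-t)/2$ on $[t,t+\eta]$ for $j\in B$. Since $\Delta x=O(h)$ uniformly, we can fix $M$ so large that every $j\in B$ with $v_j^+\ne0$ is interior during $[u_h,t+\eta]$ on both paths.

Apply Eq. (2.5) on $[u_h,u]$, where $t<u<t+\eta$, with $S=\{j\in B:v_j^+=0\}$ and $a_j=hb_j'$. The initial term is $o(h)$, so
$$(1-\rho)\limsup_h\frac1{|h|}\int_{u_h}^u|\Delta g|\le\int_t^uk.$$
Use Eq. (2.4), and let $u\downarrow t$ through non-atoms of $\Lambda$. This gives $e_j(t+)=-\lambda v_j^+$ for $j\in B$.

*Step 3: the jump.* Let $R$ be the matrix by which $\mathcal R$ acts on atoms at $t$. Then $|Rz|\le\rho|z|$ for all $z$, and $n^\pm=r(\theta;t)+Rg^\pm$. Put
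$$z=\bar\Gamma(\{t\})+\lambda(g^+-g^-),$$
which vanishes outside $B$. For $j\in B$, Steps 1 and 2 give $e_j(t+)-e_j(t-)=-\lambda(v_j^+-v_j^-)$, that is, $z_j=(Rz)_j$. Thus $|z|\le\rho|z|$, and $z=0$.

Consequently $\bar N(\{t\})=R\bar\Gamma(\{t\})=-\lambda(n^+-n^-)$. By Eq. (3.1) and the claim in Step 1,
$$\kappa_j(t)\bar N_j(\{t\})=-\lambda\big[f_j(n_j^+)-f_j(n_j^-)\big]=-\lambda v_j^+=e_j(t+).\qquad\square$$

## 4 IPA Derivatives at Almost Every Parameter Value

### 4.1 Derivatives of Loss Volume and Cumulative Workload

The times $t_h$ required by Lemma 3.4 will come from the following fact. It is a variant of the classical theorem on contingents of plane sets [14, Chapter IX], and we include a proof.

**Lemma 4.1.** Let $\Sigma\subset\mathbb R\times[0,T]$ be any set. For a.e. $\theta$, every point $(\theta,t)\in\Sigma$ is the limit of a sequence $(\theta+h,t_h)\in\Sigma$ with $h\ne0$ and $t_h=t+O(h)$.

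**Proof.** Let $\Sigma_0$ be the set of points of $\Sigma$ that admit no such sequence. Let $\Sigma_0(C,\varepsilon)$ consist of the points $(\theta,t)\in\Sigma_0$ such that
$$|\tilde t-t|\ge C|\tilde\theta-\theta|\quad\text{for all }(\tilde\theta,\tilde t)\in\Sigma\text{ with }|\tilde\theta-\theta|\le\varepsilon.$$
For each $C$, these sets increase to $\Sigma_0$ as $\varepsilon\downarrow0$. Hence $\Sigma_0$ is a countable union of sets $X=\Sigma_0(1,\varepsilon_0)\cap(J\times[0,T])$, where $J$ is an interval of length $\varepsilon_0$.

Any two points of $X$ satisfy $|\tilde\theta-\theta|\le|\tilde t-t|$. So if two points of $X\cap\Sigma_0(C,\varepsilon)$ have $|\tilde t-t|\le\varepsilon$, then $|\tilde\theta-\theta|\le\varepsilon$, and therefore $|\tilde\theta-\theta|\le\varepsilon/C$.

Cover $[0,T]$ by intervals of length $\varepsilon$. The projection of $X\cap\Sigma_0(C,\varepsilon)$ on the $\theta$-axis then has outer measure at most $(T+\varepsilon)/C$. Outer measure is continuous along increasing sequences of sets. Letting $\varepsilon\downarrow0$ and then $C\to\infty$ shows that the projection of $X$ is null. □

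**Proposition 4.1.** Let Assumption 2.1(a,b) hold, and fix a sample path. For a.e. $\theta\in\Theta$, the sample derivatives exist, and
$$L_{V,j}'(\theta)=D_{V,j}(\theta),\qquad L_{W,j}'(\theta)=D_{W,j}(\theta),\qquad j=1,\dots,d.$$

**Proof.** We work in a compact interval $\Theta_0$ and discard three null sets of parameters.

*Step 1: a single weak limit.* The functions $\theta\mapsto\int_0^tg(\theta;s)\,ds$ are Lipschitz by Eq. (2.6). For a.e. $\theta$, they are differentiable for all rational $t$ and for $t=T$. At such $\theta$, the measures $(\Delta g/h)\,dt$ are bounded in norm, and their integrals against step functions with rational breakpoints converge. Hence they converge weakly, as $h\to0$ from both sides, to a single measure $\bar\Gamma^\theta$.

*Step 2: the limit avoids irregular times.* Let $A$ consist of $0$, $T$, and the times that fail to be Lebesgue points of $k$ or of some $r(\vartheta;\cdot)$ with $\vartheta$ rational. This is a null set. Since $|r(\theta;\cdot)-r(\vartheta;\cdot)|\le|\theta-\vartheta|k$, every $t\notin A$ is a Lebesgue point of $r(\theta;\cdot)$ for every $\theta$. We show that $|\bar\Gamma^\theta|(A)=0$ for a.e. $\theta$.

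Divide $\Theta_0$ into $2^m$ equal intervals. Let $G_m(\theta;t)$ be the difference quotient of $g(\cdot\,;t)$ over the interval containing $\theta$. By the triangle inequality, $\int_{\Theta_0}|G_m(\theta;t)|\,d\theta$ increases with $m$ to a limit $V(t)$. By Eq. (2.6), $\int_0^TV\le K|\Theta_0|$.

For $\theta$ as in Step 1, $G_m(\theta;\cdot)$ is a convex combination of one-sided difference quotients at $\theta$. Hence $G_m(\theta;\cdot)\,dt\to\bar\Gamma^\theta$ weakly. For a relatively open set $O\supset A$, lower semicontinuity and Fatou's lemma give
$$|\bar\Gamma^\theta|(A)\le\phi_O(\theta):=\liminf_m\int_O|G_m(\theta;t)|\,dt,\qquad\int_{\Theta_0}\phi_O\,d\theta\le\int_OV\,dt.$$
Take a sequence of such sets with measure tending to zero. The infimum of the corresponding functions $\phi_O$ vanishes a.e., as required.

*Step 3: events persist.* Choose a rational $q$, a set of nodes $I$, and a labeling of each node as empty, full or interior. Let $\Sigma$ be the set of pairs $(\theta,t)$ with $t>q$ such that $x(\theta;t)$ matches the labeling and the nodes of $I$ are interior during $(q,t)$. There are countably many such sets. Discard the exceptional parameters of Lemma 4.1 for each of them.

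*Step 4: verification of Eq. (3.6).* Fix a remaining $\theta$. All convergent sequences have the same $\bar\Gamma$, and hence the same $\xi$.

Suppose first that $\bar\Gamma(\{t\})=0$. Then $\bar N(\{t\})=0$ and $\xi(t-)=\xi(t)$. By Eq. (3.5), $\Lambda(\{t\})=0$ for every convergent sequence. Therefore $x(\cdot\,;t)$ is differentiable at $\theta$, with derivative $\xi(t)$. For $j\in B(t)$, either $x_j(\cdot\,;t)$ or $c_j(\cdot)-x_j(\cdot\,;t)$ attains its minimum at $\theta$. Hence $e_j(t+)=0$, and Eq. (3.6) holds.

This case covers all but countably many $t$, so the hypothesis of Lemma 3.2 is satisfied.

Suppose now that $\bar\Gamma(\{t\})\ne0$. By Step 2, $t$ lies in $(0,T)$ and is a Lebesgue point of $r(\theta;\cdot)$. By Lemma 3.2, $e_j(t-)=0$ for $j\in B(t)\setminus I(t)$. The pair $(\theta,t)$ belongs to one of the sets of Step 3 with $I=I(t)$. Lemma 4.1 supplies a sequence $(\theta+h,t_h)$ in that set, and a convergent subsequence satisfies the hypotheses of Lemma 3.4. So Eq. (3.6) holds here too.

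Lemma 3.1 now gives $\bar\Gamma=\Gamma$. □

### 4.2 Unbiasedness of the IPA Derivatives

**Proposition 4.2.** Under Assumption 2.1, for a.e. $\theta\in\Theta$, the derivative $L'(\theta)$ exists and equals $D(\theta)$ w.p.1, and
$$\ell'(\theta)=E[D(\theta)].$$
Moreover, $\ell(\theta_2)-\ell(\theta_1)=\int_{\theta_1}^{\theta_2}E[D(\theta)]\,d\theta$ for all $\theta_1,\theta_2\in\Theta$.

The proof is given in Appendix A.

### 4.3 The Exceptional Set

**Proposition 4.3.** Let $A\subset(1,2)$ be any null set. There is a deterministic two-node tandem network with bounded nonnegative rates, satisfying Assumption 2.1 with $c_1(\theta)=\theta$, whose loss $L_{V,2}$ is differentiable at no point of $A$.

**Proof.** For every null set of real numbers, there is a Lipschitz function that is differentiable at none of its points [20]. Rescale such a function and add a linear one. This yields a measurable $a:[0,2]\to[1/2,3/4]$ whose indefinite integral is differentiable at no point of $A$.

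Take $T=3$, $c_2=1$, $Q=0$, $\beta_1=1$, and $P_{12}=1$, with all other entries of $P$ zero. On $[0,1]$, let $\alpha_1=4$, $\alpha_2=1$ and $\beta_2=0$. On $(1,3]$, let $\alpha_1=\alpha_2=0$ and $\beta_2(t)=1-a(t-1)$.

At time $1$ both buffers are full, and node 2 has lost one unit of fluid. Node 1 empties at time $1+\theta$. Until then node 2 overflows at rate $a(t-1)$, and afterwards it drains without emptying. Hence
$$L_{V,2}(\theta)=1+\int_0^\theta a(s)\,ds.\qquad\square$$

In this example $\kappa_2(1+\theta)=1-a(\theta)$, and Eq. (3.3) gives $D_{V,2}=a(\theta)$. The times at which the buffers are empty or full do not depend on $a$. So in a network, those times alone do not determine the derivative, and information about the rates is also needed.

## 5 IPA Derivatives at a Given Parameter Value

Fix $\theta$. Call an event time $t$ *simple* if all of the following hold:

1. $t<T$, and $t$ is a Lebesgue point of $r(\theta;\cdot)$;
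2. $I(t)$ consists of one node $i$, and $n_i^-\ne0$;
3. the other nodes of $B(t)$ are at their boundaries throughout some interval $(q,t]$.

A simple event may cause any number of other nodes to leave their boundaries.

**Assumption 5.1.** Every event time is simple, and at least one of the following holds:

(i) $x(\cdot\,;t)$ is differentiable at $\theta$ for a.e. $t$;

(ii) there is no interval of positive length during which some node $j$ stays at a boundary with $n_j=0$ a.e.

Alternative (i) is a counterpart of the differentiability hypothesis in [18]. Alternative (ii) can be checked on the nominal path alone. Neither limits the number of events.

### 5.1 Derivatives of Loss Volume and Cumulative Workload

**Proposition 5.1.** Let Assumption 2.1(a,b) hold. On every sample path satisfying Assumption 5.1, $L'(\theta)$ exists and equals $D(\theta)$.

**Proof.** We begin with two facts about a simple event time $t$ with $I(t)=\{i\}$.

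First, Eq. (3.7) with $S=B(t)\setminus\{i\}$ shows that $x$ has left derivative $v^-$ at $t$. Hence $v_j^-=0$ for $j\in B(t)\setminus\{i\}$. Also, $v_i^-=n_i^-$ is nonzero and points out of the buffer, so $f_i(n_i^-)=0$.

Second, $g_i^+\ne0$. Otherwise $g^+$ would solve the equations that define $g^-$. Then $n^+=n^-$, and $g_i^+=n_i^--f_i(n_i^-)\ne0$, a contradiction. By Eq. (3.7) with $S=B(t)$, it follows that $\int_t^{t+\varepsilon}|g_i|>0$ for every small $\varepsilon>0$.

Now take any convergent sequence. We verify Eq. (3.6) in two steps.

*Step 1: $e_j(t-)=0$ for every $t$ and every $j\in B(t)\setminus I(t)$.* Under (i), this is Lemma 3.2. Under (ii), let $t>0$, and let $u<t$ be close to $t$ and not an atom of $\Lambda$. Either node $j$ stays at its boundary throughout $(u,t)$, so that $g_j=n_j$ a.e. there, or it has an event in $(u,t)$. By (ii) or by the second fact, $\int_u^{\bar u}|g_j|>0$ for some $\bar u<t$.

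Since $\|\Delta g\|\to0$, node $j$ visits its boundary during $[u,\bar u]$ on both paths. Therefore $\Delta x_j-hb_j'$ takes both a nonnegative and a nonpositive value there. Eq. (3.4) gives $w_j|\xi_j(u)-b_j'|\le2\Lambda([u,t))$, and we let $u\uparrow t$.

By Eq. (3.5), this step proves Eq. (3.6) at every time that is not an event time.

*Step 2: event times.* Let $I(t)=\{i\}$. Choose $q$ so close to $t$ that $|x_i(s)-b_i|\ge|v_i^-|(t-s)/2$ on $[q,t]$. By Eq. (2.6), we can fix $M$ such that
$$\sup_s|\Delta x_i(s)-hb_i'|<M|v_i^-||h|/2.$$
Let $t_h$ be the smaller of $t+M|h|$ and the first time after $q$ at which node $i$ is at a boundary on the perturbed path. Then $|t_h-t|\le M|h|$.

By Lemma 3.3, at time $s_h=\min(t,t_h)$ the other nodes of $B(t)$ are within $o(h)$ of their boundaries on the perturbed path. By Eq. (3.7), that path moves by $v^-(t_h-s_h)+o(h)$ during $[s_h,t_h]$. So those nodes are still within $o(h)$ of their boundaries at $t_h$.

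For small $h$ we cannot have $t_h=t+M|h|$, because node $i$ would then be carried past its boundary. Hence $\tilde x_i(t_h)=\tilde b_i$, and Lemma 3.4 gives Eq. (3.6).

By Lemma 3.1, every convergent sequence has $\bar\Gamma=\Gamma$. □

### 5.2 Unbiasedness of the IPA Derivatives

**Proposition 5.2.** Under Assumption 2.1, $\ell'(\theta)=E[L'(\theta)]$ at every $\theta$ at which $L'(\theta)$ exists w.p.1. In particular, $\ell'(\theta)=E[D(\theta)]$ at every $\theta$ at which Assumption 5.1 holds w.p.1.

The proof is given in Appendix A. For one node with finite expected loss, and $\theta$ interior to the parameter interval, this contains the three unbiasedness results of [18]. It also removes their moment condition on jumps and sign changes.

## 6 Conclusion

The single-node estimators of [18] are the first term of a geometric series that gives the gradients of loss and workload in an open finite-buffer network. Under Assumption 2.1, this series is an unbiased estimator at almost every parameter value, however irregular the events are. Hypotheses on events are needed only to reach a prescribed parameter value, and Proposition 4.3 shows that some additional hypothesis is then unavoidable.

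The analysis covers one class of fluid and fixed routing fractions. It does not cover multiple classes, propagation delays, or blocking schemes that violate Assumption 2.1(a).

## Appendix A Variational Bounds and Proofs of Unbiasedness

**Proof of Lemma 2.1.** Fix $j\in S$ and put $y=\Delta x_j-a_j$. In each of the cases (i)–(iii), $y>0$ implies that $\tilde x_j>0$ and $x_j<c_j$. By Eq. (2.1), $\tilde g_j\ge0\ge g_j$. The case $y<0$ is symmetric. Hence, a.e. on $\{y\ne0\}$,
$$\frac{d|y|}{dt}\le|\Delta n_j|-|\Delta g_j|.\tag{A.1}$$
A.e. on $\{y=0\}$ we have $dy/dt=0$, so $\Delta n_j=\Delta g_j$, and both sides of Eq. (A.1) vanish.

Multiply by $w_j$, sum over $S$, and integrate. Since $\Delta g$ vanishes outside $S$ and $|\Delta n|\le|\Delta r|+\rho|\Delta g|$, Eq. (2.5) follows. □

**Proof of Lemma 2.2.** *Step 1: existence and uniqueness.* We use the solution of the Skorokhod problem on $[0,c]$ (see [10]). For continuous $z$ with $z(0)=0$, there is a unique continuous $x=z+Y-U$ with values in $[0,c]$, where $Y$ and $U$ start at $0$, are continuous and nondecreasing, and increase only when $x=0$ and $x=c$, respectively.

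Let $z=\int_0^\cdot n$ with $n\in L^1$. Locally only one of $Y,U$ moves, and it is then a running maximum, so both are absolutely continuous. Since $dx/dt=0$ a.e. at the boundaries, $g=d(U-Y)/dt$ satisfies Eq. (2.1). Write $g=\Phi_c(n)$.

By Eq. (A.1), $\Phi_c$ is nonexpansive in $L^1$. Applied node by node, $g\mapsto\Phi_c(r+\Psi(g))$ is therefore a contraction. Its fixed point is the unique solution of Eqs. (2.1)–(2.2).

*Step 2: one node, as a function of buffer size.* Let $F(n;c)=\int_0^T\Phi_c(n)_+$ be the loss volume. Then
$$F(n;c)=\sup\sum_m\Big(\int_{J_m}n-c\Big),$$
where the supremum is over finite, possibly empty, families of disjoint intervals. Indeed, the loss during any interval $J$ is at least $\int_Jn-c$. Equality in the display is attained by taking, in each nonempty period in which the buffer fills, the interval from its start to its last full instant.

Thus $F$ is nonnegative, nonincreasing and convex in $c$, and 1-Lipschitz in $n\in L^1$. The supremum is the upward truncated variation, whose convexity is known [12].

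Now let $c<\tilde c$, with the same $n$. Where $x>\tilde x$, we have $g\ge0\ge\tilde g$. Where $\tilde x-x>\Delta c$, we have $\tilde g\ge0\ge g$. Hence $0\le\Delta x\le\Delta c$ at all times. So whenever the larger buffer is empty or full, the smaller one is too, and $\tilde g_\pm\le g_\pm$. Since
$$0\le\Delta x(T)=\int(g_+-\tilde g_+)-\int(g_--\tilde g_-),$$
we obtain
$$\int_0^T|\Phi_{\tilde c}(n)-\Phi_c(n)|\le2\,|F(n;\tilde c)-F(n;c)|.\tag{A.2}$$

*Step 3: two networks.* Write $\Delta g=[\Phi_{\tilde c}(\tilde n)-\Phi_{\tilde c}(n)]+[\Phi_{\tilde c}(n)-\Phi_c(n)]$. Nonexpansiveness and Eq. (A.2) give
$$(1-\rho)\|\Delta g\|\le\|\Delta r\|+2\sum_jw_j|F(n_j;\tilde c_j)-F(n_j;c_j)|.\tag{A.3}$$

*Step 4: the Lipschitz constant.* Choose $\theta_1,\theta_2\in\Theta$ with $\Theta_0\subset(\theta_1,\theta_2)$, and put
$$Z=\int_0^Tk\,dt+\sum_j\big[L_{V,j}(\theta_1)+L_{V,j}(\theta_2)\big].$$
Below, $C$ denotes deterministic constants.

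Use Eq. (A.3) to compare the networks at $\theta_1$ and at $\theta_2$ with the network that has rates $r(\theta_1)$ and buffer sizes $\max(c_j(\theta_1),c_j(\theta_2))$. Since $F$ is nonnegative and nonincreasing in $c$, the differences of $F$ are bounded by $L_{V,j}(\theta_1)$ and $L_{V,j}(\theta_2)$, respectively. Hence $\|n(\theta_2)-n(\theta_1)\|\le CZ$.

It follows that $F(n_j(\theta_1);c_j(\vartheta))\le CZ$ for $\vartheta=\theta_1,\theta_2$, and by convexity for all $\vartheta\in[\theta_1,\theta_2]$. Eq. (A.3) then gives $\|n(\theta)-n(\theta_1)\|\le CZ$ on $[\theta_1,\theta_2]$. Consequently,
$$0\le F(n_j(\theta);c_j(\vartheta))\le CZ,\qquad\theta,\vartheta\in[\theta_1,\theta_2].$$
This function is convex in $\vartheta$, so it has a Lipschitz constant $CZ$ in $\vartheta$ on $\Theta_0$. One more application of Eq. (A.3), followed by Eq. (2.4), proves Eq. (2.6) with $K=CZ$. Under Assumption 2.1(c), $E[Z]<\infty$. □

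**Proof of Proposition 5.2.** By Lemma 2.2, the difference quotients of $L$ near $\theta$ are bounded by a constant multiple of the integrable variable $K$. If they converge w.p.1, dominated convergence gives $\ell'(\theta)=E[L'(\theta)]$. The second assertion follows from Proposition 5.1. □

**Proof of Proposition 4.2.** By Eq. (A.3), the workload path depends continuously on $(r,c)$, so it is measurable in $(\theta,\omega)$. The objects $B(t)$, $I(t)$, $\tau_j(t)$ and $\sigma$ are Borel functions of that continuous path, of $c$ and of $t$. The fraction $\kappa_j(t)$ is a Borel function of these, $x(t)$ and $r(\theta;t)$. Hence every term of Eq. (3.2), and therefore $D$, is measurable in $(\theta,\omega)$.

Since $L$ is continuous in $\theta$, the set of $(\theta,\omega)$ at which $L'$ exists and equals $D$ is measurable. By Proposition 4.1 and Fubini's theorem, for a.e. $\theta$ we have $L'(\theta)=D(\theta)$ w.p.1. At each such $\theta$, Proposition 5.2 gives $\ell'(\theta)=E[D(\theta)]$. Finally, $\ell$ is locally Lipschitz by Lemma 2.2, so it is the integral of its derivative. □
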